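\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{\bf Polynomial Relaxed Lyapunov Functions Can Be Made Strict,\\
at an Exponential Cost in Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relaxed Lyapunov function (RLF) certifies asymptotic stability through the
sign of its first non-zero Lie derivative. We determine what this relaxation
gains for polynomial dynamical systems. Let a vector field and a polynomial $V$
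have degree at most $d$ in $n$ variables, and let the Lie derivative of $V$ be
non-positive on an open set $U$. We construct a polynomial of degree
$(nd)^{O(n)}$ whose Lie derivative is negative outside LaSalle's invariant set.
The construction works on any compact subset of $U$, and on the whole space if
$U=\R^n$ and $V$ is radially unbounded. Hence polynomial RLFs and strict
polynomial Lyapunov functions certify exactly the same systems. An exponential
increase in degree cannot be avoided. For every $d\ge2$ and even $n\ge4$ we give
a system with the RLF $\|x\|^2$ for which every strict polynomial or rational
Lyapunov function, even a local one, has degree at least $d^{n/2-1}/(12n)-d$.
\end{abstract}

\section{Introduction}

The natural Lyapunov function of a dissipative system is its energy, and the
derivative of the energy usually vanishes at some non-zero states. Asymptotic
stability then has to be deduced from LaSalle's Invariance Principle
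\cite{Khalil}. Liu, Zhan and Zhao \cite{LZZ} made this argument automatic for
polynomial dynamical systems (PDSs). They introduced \emph{relaxed Lyapunov
functions} (RLFs), whose first non-zero Lie derivative is negative, and showed
how to find all RLFs in a polynomial template.

The purpose of the relaxation is to make certificates easier to find, and this
raises two questions. Firstly, is there a PDS that has a polynomial RLF but no
strict polynomial Lyapunov function? Secondly, when both exist, how much smaller
can the RLF be? The example in \cite{LZZ} compares the two notions only for
quadratic templates.

In this paper we answer both questions. Let the vector field and the given
function have degree at most $d\ge2$ in $n$ variables. We show that an RLF can be
turned into a strict polynomial Lyapunov function of degree $(nd)^{O(n)}$, by an
explicit formula with one small parameter. The bound does not depend on the
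coefficients. A local RLF gives a local strict function, and a radially
unbounded RLF on $\R^n$ gives a global one. More generally, the construction
applies when LaSalle's invariant set is not a single point
(Theorem~\ref{thm:main}). It also shows that an equilibrium with a polynomial
RLF attracts nearby trajectories at a power rate, and stays asymptotically
stable under perturbations of order $(nd)^{O(n)}$ (Theorem~\ref{thm:equiv}).

Our second contribution is a lower bound. For every $d\ge2$ and even $n\ge4$, a
chain of oscillators with one damped mode has its energy $\|x\|^2$ as an RLF, but
has no strict polynomial or rational Lyapunov function of degree less than
$d^{n/2-1}/(12n)-d$ (Theorem~\ref{thm:lower}). So the relaxation certifies no new
systems, but it can save an exponential factor in the degree, already for
quadratic vector fields. For large even $n$ and $d\ge n$, the two bounds show
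that the worst-case degree is $d^{\Theta(n)}$.

The main tool is an inequality which bounds the distance to the invariant set
by the dissipation along a piece of trajectory (Theorem~\ref{thm:diss}). The
invariant set is defined by a long sequence of Lie derivatives. The idea of the
proof is that, at a well chosen time on each trajectory, the first $n+1$ terms of
this sequence already control the dissipation and its gradient.

\medskip
\noindent{\bf Related Work.}
Weak Lyapunov functions have been synthesized with the help of higher order Lie
derivatives in \cite{LZZ,LF25}. Making such a function strict by adding small
terms built from Lie derivatives is an established idea; see \cite{FP,MN,MM} and
the method of hypocoercivity \cite{Villani}. Linear combinations of higher order
Lie derivatives were studied in \cite{Butz,AP}. Our formula belongs to this
family: it is a truncation of the classical average of $V$ along the flow. Near
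an equilibrium, the mere existence of a strict polynomial function follows
quickly from that average and the {\L}ojasiewicz inequality. What we add is
control of the degree, on compact sets and globally, for an arbitrary invariant
set. To our knowledge no such bound in terms of $n$ and $d$ was known.

Without a given weak Lyapunov function there is no bound of this kind
\cite{Ahmadi}. A polynomial Lyapunov function need not even exist \cite{LF26},
and stability is undecidable \cite{Korda,SLL}. For exponentially stable systems
on bounded regions, upper and lower degree bounds are known in terms of the decay
rate and the Lipschitz constant \cite{PP,ZZG}. The result closest to our lower
bound is that of Bhattacharjee \cite{Bha}, who gave quadratic systems with a
non-strict energy for which the least degree of a global strict polynomial
Lyapunov function is four.

On the algebraic side, Novikov and Yakovenko \cite{NY} gave a doubly exponential
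bound for the chain of ideals generated by Lie derivatives. Gabrielov \cite{Gab}
bounded the order of vanishing of a polynomial along a trajectory by
$(nd)^{O(n)}$. Combining his bound with effective {\L}ojasiewicz inequalities
\cite{Sol,DK} leads to exponents of size $(nd)^{O(n^2)}$. Our argument removes the
square, which is what makes the upper bound comparable to the lower one. The use
of quantifier elimination to bound an exponent follows \cite{Sol}. The system in
our lower bound is modeled on the dyadic cascades of fluid dynamics \cite{KP}, and
we analyze it with the Poincar\'e--Dulac normal form \cite{Arnold}.

\medskip
\noindent{\bf Structure:}
Section~\ref{sec:found} collects the background. Section~\ref{sec:diss} proves
the dissipation inequality, and Section~\ref{sec:main} uses it to construct
strict Lyapunov functions. The lower bound is proved in Section~\ref{sec:lower}.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} lists what
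remains open.

\section{Theoretical Foundations}\label{sec:found}

Throughout, $\|\cdot\|$ is the Euclidean norm and $d\ge2$. The letters $c$ and
$C$ denote positive constants. They may depend on the coefficients of the given
polynomials and may change from line to line. The constant implied by $O(\cdot)$
in an exponent is absolute.

\subsection{Real Algebraic Geometry}

We use the following standard facts \cite{BPR,vdD}. A semi-algebraic subset of
$\R$ is a finite union of points and intervals. A semi-algebraic family of
non-empty sets has a semi-algebraic selection. A semi-algebraic function $w$ on
$(0,s_0)$ is given near $0$ by a convergent Puiseux series. In particular, if $w$
is positive then $w(s)\sim cs^\beta$ as $s\to0$ for some $\beta\in\mathbb Q$, and
if $w$ is bounded then $sw'(s)\to0$.

\begin{theorem}[Quantifier Elimination, {\cite[Theorem 14.16]{BPR}}]\label{thm:qe}
For $k\ge1$ and $\Delta\ge2$ there is an integer $B(k,\Delta)\le\Delta^{O(k)}$
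with the following property. Let
\[
G=\{(s,y)\in\R^2\mid\exists z\in\R^k.\ \varphi(s,y,z)\},
\]
where $\varphi$ is a quantifier-free formula in real polynomials of degree at
most $\Delta$. Then $G$ has a quantifier-free description by polynomials of
degree at most $B(k,\Delta)$.
\end{theorem}

\begin{theorem}[Exponent Theorem]\label{thm:exp}
Let $G$ be as in Theorem~\ref{thm:qe}. Suppose that
$\psi(s)=\min\{y\mid(s,y)\in G\}$ exists and is positive for all small $s>0$.
Then $\psi(s)\sim cs^{p/q}$ as $s\to0$, with integers $|p|\le B(k,\Delta)$ and
$1\le q\le B(k,\Delta)$.
\end{theorem}
\begin{proof}
We have $\psi(s)\sim cs^\beta$ for some $\beta$. The point $(s,\psi(s))$ lies on
the boundary of $G$. So some non-zero polynomial $P$ in the quantifier-free
description satisfies $P(s,\psi(s))=0$ along a sequence $s\to0$. This is
impossible unless two distinct monomials $s^iy^j$ and $s^{i'}y^{j'}$ of $P$
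satisfy $i+j\beta=i'+j'\beta$. Then $j\ne j'$ and $\beta=(i-i')/(j'-j)$.
\end{proof}

We also use the ascending chain condition in its form for modules: every
ascending chain of submodules of $\R[x]^m$ is eventually constant.

\subsection{Dynamical Systems and Stability}

A PDS is a system
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is polynomial. We write $\phi_t$ for its flow and
$L_fp=\nabla p\cdot f$ for the Lie derivative. For a polynomial $p$, the function
$t\mapsto p(\phi_t(x))$ is analytic, and its $k$-th derivative is
$L_f^kp(\phi_t(x))$. If $\deg f\le d$, then
\begin{equation}\label{eq:deg}
\deg L_f^kp\le\deg p+k(d-1).
\end{equation}

\begin{definition}[LaSalle Set]
For a polynomial $a$, let
\[
Z_f(a)=\{x\in\R^n\mid L_f^ka(x)=0\text{ for all }k\ge0\}.
\]
By analyticity, this is the set of points on whose trajectory $a$ vanishes
identically. The \emph{LaSalle set} of a polynomial $V$ is $X=Z_f(L_fV)$.
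\end{definition}

\begin{definition}
Let $f(0)=0$ and let $U$ be an open neighborhood of $0$. Suppose $V(0)=0$ and
$V>0$ on $U\setminus\{0\}$. Then $V$ is
\begin{itemize}
\item a \emph{weak Lyapunov function} if $L_fV\le0$ on $U$;
\item an \emph{RLF} if, for each $x\in U\setminus\{0\}$, the sequence
$L_fV(x),L_f^2V(x),\dots$ has a non-zero term, and the first such term is negative;
\item a \emph{strict Lyapunov function} if $L_fV<0$ on $U\setminus\{0\}$.
\end{itemize}
We call $V$ \emph{global} if $U=\R^n$ and $V$ is radially unbounded, that is,
$V(x)\to\infty$ as $\|x\|\to\infty$.
\end{definition}

By Taylor's formula, a weak polynomial Lyapunov function is an RLF exactly when
$X\cap U=\{0\}$.

\begin{theorem}[\cite{LZZ,Khalil}]\label{thm:lzz}
If (\ref{eq:ode}) has a polynomial RLF, then $0$ is asymptotically stable. If the
RLF is global, then $0$ is globally asymptotically stable.
\end{theorem}

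\section{A Dissipation Inequality}\label{sec:diss}

In this section $g$ is a polynomial vector field on $\R^n$ with flow $\phi_t$, and
$a$ is a polynomial. Both have degree at most $d$ and vanish at $0$. For $x$ near
$0$ the flow exists on $[0,1]$, and we put
\[
b_x(t)=a(\phi_t(x)),\qquad e(x)=\|b_x\|_2,
\]
where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Thus $e(x)=0$ if and only if
$x\in Z_g(a)$. Let $E_x$ be the space of functions of $t$ spanned by $b_x$ and
$\partial b_x/\partial x_1,\dots,\partial b_x/\partial x_n$. Its dimension is at
most $n+1$. For a function $u$ of $t$, write
\[
j_tu=(u(t),u'(t),\dots,u^{(n)}(t))\in\R^{n+1}.
\]

\begin{theorem}[Jet Theorem]\label{thm:jet}
There is $A\ge1$ such that every $x$ near $0$ has a time $t\in[0,1]$ with
\[
A^{-1}\|u\|_2\le\|j_tu\|\le A\|u\|_2\qquad\text{for all }u\in E_x.
\]
\end{theorem}
\begin{proof}
Let $\mathbf a_k=(L_g^ka,\nabla L_g^ka)\in\R[x]^{n+1}$. By the ascending chain
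condition there are $N>n$ and polynomials $q_k$ with
$\mathbf a_N=\sum_{k<N}q_k\mathbf a_k$. An element of $E_x$ has the form
$u=\mu b_x+\partial_vb_x$, where $\mu\in\R$ and $\partial_v$ is the derivative with
respect to $x$ along $v\in\R^n$. Its derivatives are
\[
u^{(k)}(t)=\mathbf a_k(\phi_t(x))\cdot(\mu,D\phi_t(x)v).
\]
So every $u\in E_x$ solves the linear equation
\begin{equation}\label{eq:lin}
u^{(N)}(t)=\sum_{k<N}q_k(\phi_t(x))\,u^{(k)}(t).
\end{equation}

Suppose the theorem is false. Then there are points $x_i\to0$ such that no time
works for $x_i$ with $A=i$. Passing to a subsequence, we may assume that the
spaces $E_{x_i}$ have a common dimension $h$, with $1\le h\le n+1$. Choose a basis
of $E_{x_i}$ whose initial vectors $(u(0),\dots,u^{(N-1)}(0))$ are orthonormal.
Along a further subsequence these vectors converge.

The coefficients of (\ref{eq:lin}) converge uniformly to the constants $q_k(0)$.
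So the basis functions converge in $C^{N-1}[0,1]$ to $h$ linearly independent
solutions of an equation with constant coefficients. These solutions are
analytic, and therefore their Wronskian is non-zero at some $t^*\in[0,1]$. Since
$h\le n+1$, the map $j_{t^*}$ is injective on their span.

In the chosen bases, the quadratic forms $\|u\|_2^2$ and $\|j_{t^*}u\|^2$ on
$E_{x_i}$ thus both converge to positive definite forms. Hence $t^*$ works for all
large $i$ with one constant $A$, which is a contradiction.
\end{proof}

The order $N$ may be very large, but it affects only the constant $A$. All
exponents come from the next statement, which involves only $2n+1$ variables.

\begin{theorem}[Gradient Theorem]\label{thm:grad}
Let $H:\R^n\to\R^{n+1}$ be a polynomial map of degree at most $\Delta\ge1$, let
$A\ge1$, and let $\kappa=2B(2n+1,2\Delta)$. For $s>0$ put
\[
\Gamma_s=\{(z,\lambda)\in\R^n\times\R^{n+1}\mid
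\|z\|\le A,\ \|\lambda\|\le A,\ \lambda\cdot H(z)=s,\ \|H(z)\|\le As\}.
\]
Then $\|DH(z)^T\lambda\|\ge cs^{1-1/\kappa}$ for all small $s>0$ and all
$(z,\lambda)\in\Gamma_s$.
\end{theorem}
\begin{proof}
The sets $\Gamma_s$ are compact. If they are empty for all small $s$, there is
nothing to prove. Otherwise they are non-empty for all small $s$. Let $\psi(s)$
be the minimum of $\|DH(z)^T\lambda\|^2$ on $\Gamma_s$, and let
$(z(s),\lambda(s))$ be a semi-algebraic choice of minimizer. This curve is
bounded, so $sz'(s)\to0$ and $s\lambda'(s)\to0$.

Differentiating $\lambda(s)\cdot H(z(s))=s$ gives
\[
1=\lambda'\cdot H(z)+(DH(z)^T\lambda)\cdot z'
\le As\|\lambda'\|+\frac{\sqrt{\psi(s)}}{s}\,s\|z'\|.
\]
It follows that $\psi(s)/s^2\to\infty$. By Theorem~\ref{thm:exp},
$\psi(s)\sim cs^{p/q}$ with $1\le q\le\kappa/2$. As $p/q<2$, we get
$p/q\le2-1/q\le2-2/\kappa$.
\end{proof}

\begin{theorem}[Dissipation Theorem]\label{thm:diss}
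Let $\kappa=\kappa(n,d)=2B(2n+1,2(n+1)d)$, so that $\kappa\le(nd)^{O(n)}$. Then
\[
e(x)\ge c\,\dist(x,Z_g(a))^{\kappa}\qquad\text{for all $x$ near $0$}.
\]
\end{theorem}
\begin{proof}
Let $H=(a,L_ga,\dots,L_g^na)$. By (\ref{eq:deg}) its degree is at most $(n+1)d$.
Take $x$ near $0$ with $e(x)>0$, let $t$ be the time given by
Theorem~\ref{thm:jet}, and put $z=\phi_t(x)$. We may assume $\|z\|\le1$. We have
\[
j_tb_x=H(z),\qquad j_t\partial_vb_x=DH(z)\,D\phi_t(x)\,v.
\]
The linear functional $u\mapsto\langle b_x,u\rangle_{L^2}/e(x)$ on $E_x$ is bounded
in absolute value by $\|u\|_2\le A\|j_tu\|$. So it equals
$u\mapsto\lambda\cdot j_tu$ for some $\lambda\in\R^{n+1}$ with $\|\lambda\|\le A$.
Evaluating it at $b_x$ and at $\partial_vb_x$ gives
\[
e(x)=\lambda\cdot H(z),\qquad\nabla e(x)=D\phi_t(x)^T\,DH(z)^T\lambda.
\]
Moreover $\|H(z)\|=\|j_tb_x\|\le Ae(x)$, so $(z,\lambda)\in\Gamma_{e(x)}$. The
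matrices $D\phi_t(x)^{-1}$ are bounded for $t\in[0,1]$ and $x$ near $0$, and
$e(x)\to0$ as $x\to0$. Theorem~\ref{thm:grad} therefore gives
$\|\nabla e\|\ge ce^{1-1/\kappa}$.

Put $h=e^{1/\kappa}$. We have shown that there are $c_0>0$ and a closed ball
$\mathcal B$ centered at $0$ such that $\|\nabla h\|\ge2c_0$ on
$\mathcal B\setminus Z_g(a)$. Given $x$, let $y$ minimize $h(y)+c_0\|y-x\|$ over
$\mathcal B$. Then $c_0\|y-x\|\le h(x)$, so $y$ is interior to $\mathcal B$ when
$x$ is close to $0$. If $y\notin Z_g(a)$, a short step along $-\nabla h(y)$ would
lower the minimum. Hence $y\in Z_g(a)$, and $\dist(x,Z_g(a))\le h(x)/c_0$.
\end{proof}

\section{Constructing Strict Lyapunov Functions for PDSs}\label{sec:main}

In this section $f$ and $V$ are polynomial of degree at most $d$, and $X$ is the
LaSalle set of $V$. We put
\[
\delta(x)=\min\{1,\dist(x,X)\},\qquad\kappa=\kappa(n+1,2d),\qquad K=3\kappa+2d,
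\]
with $\delta=1$ if $X$ is empty.

\subsection{Truncated Averages along the Flow}

For constant $\tau>0$, the Lie derivative of the average
$\tau^{-1}\int_0^\tau V\circ\phi_t\,dt$ is $(V\circ\phi_\tau-V)/\tau$. If $V$ does
not increase along trajectories, this is negative outside $X$. We show that its
Taylor polynomial of order $K$ in $\tau$ has the same property when $\tau$ is
small enough. Let
\[
R(x,\tau)=\sum_{k=0}^K\frac{\tau^k}{(k+1)!}L_f^{k+1}V(x),\qquad
S(x,\tau)=\sum_{k=0}^K\tau^k\,|L_f^{k+1}V(x)|.
\]

\begin{theorem}[Truncation Theorem]\label{thm:trunc}
There are $c>0$ and $r_0\in(0,1)$ with the following property. Let $x\in\R^n$,
$0<\sigma\le\delta(x)$ and $\sigma(1+\|x\|)\le r_0$, and put $\tau=\sigma^d$. Then
$\phi_t(x)$ exists for $t\in[0,\tau]$, and
\begin{enumerate}
\item[(a)] $S(x,\tau)\ge c\,\sigma^{3\kappa}$;
\item[(b)] $R(x,\tau)\le-c\,S(x,\tau)$, provided $L_fV(\phi_t(x))\le0$ for
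$t\in[0,\tau]$.
\end{enumerate}
\end{theorem}
\begin{proof}
We rescale so that all these points lie near one equilibrium. In the variables
$(y,\sigma)\in\R^{n+1}$, let
\[
g(y,\sigma)=\bigl(\sigma^{d+1}f(y/\sigma),\,0\bigr),\qquad
a(y,\sigma)=\sigma^{2d}(L_fV)(y/\sigma).
\]
These are polynomial of degree at most $2d$ and vanish at the origin. The
trajectory of $g$ from $(\sigma x,\sigma)$ is $(\sigma\phi_{\tau t}(x),\sigma)$. If
$r_0$ is small, it stays in the unit ball for $t\in[0,1]$. Hence
\begin{equation}\label{eq:stay}
\|\phi_t(x)\|\le1/\sigma\qquad\text{for }t\in[0,\tau].
\end{equation}

We claim that $(\sigma x,\sigma)$ is at distance at least $\sigma^3/4$ from
$Z_g(a)$. Consider a point of $Z_g(a)$ at distance $\rho\le\sigma/2$ from it. The
last coordinate $\sigma'$ of this point is at least $\sigma/2$, so the point has
the form $(\sigma'x',\sigma')$ with $x'\in X$. Then
\[
\frac{\sigma^2}{2}\le\sigma'\|x'-x\|
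\le\|\sigma'x'-\sigma x\|+|\sigma-\sigma'|\,\|x\|\le\frac{2\rho}{\sigma},
\]
which proves the claim. For small $r_0$, Theorem~\ref{thm:diss} now gives
\begin{equation}\label{eq:max}
\max_{0\le t\le1}|L_fV(\phi_{\tau t}(x))|\ge c\,\sigma^{3\kappa}.
\end{equation}

Let $T(t)=\sum_{k=0}^K(\tau t)^kL_f^{k+1}V(x)/k!$. By Taylor's formula,
(\ref{eq:deg}) and (\ref{eq:stay}), for $t\in[0,1]$ we have
\begin{equation}\label{eq:rem}
|L_fV(\phi_{\tau t}(x))-T(t)|\le C\sigma^{d(K+1)}\sigma^{-d-(K+2)(d-1)}
=C\sigma^{K+2-2d}=C\sigma^{3\kappa+2}.
\end{equation}
Since $|T|\le S(x,\tau)$ on $[0,1]$ and $\sigma\le r_0$, part (a) follows from
(\ref{eq:max}) and (\ref{eq:rem}) after reducing $r_0$.

Under the hypothesis of (b), (\ref{eq:rem}) gives $T\le C\sigma^{3\kappa+2}$, and so
$T\le-|T|+2C\sigma^{3\kappa+2}$ on $[0,1]$. All norms on the polynomials of degree
at most $K$ are equivalent, so $\int_0^1|T|\ge cS(x,\tau)$. Using (a), we get
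\[
R(x,\tau)=\int_0^1T(t)\,dt\le-(c-C\sigma^2)\,S(x,\tau).
\]
Reducing $r_0$ once more proves (b).
\end{proof}

\subsection{A Strict Function of Bounded Degree}

We now let $\tau$ depend on $x$, so that it vanishes on $X$ and decays at
infinity, and then clear the denominators.

\begin{theorem}[Main Result]\label{thm:main}
There is an integer $\theta=\theta(n,d)\le(nd)^{O(n)}$ with the following property.
Let $f$ and $V$ be polynomial of degree at most $d$, with $L_fV\le0$ on an open set
$U\subseteq\R^n$. Suppose that either
\begin{enumerate}
\item[(i)] $\Omega$ is a compact subset of $U$; or
\item[(ii)] $\Omega=U=\R^n$ and $V$ is radially unbounded.
\end{enumerate}
Then there is a polynomial $W$ of degree at most $\theta$ such that
\[
L_fW<0\ \text{ on }\Omega\setminus X,\qquad L_fW=0\ \text{ on }\Omega\cap X.
\]
In case (i), moreover, $L_fW\le-c\,\delta^\theta$ on $\Omega$. In case (ii), $W$ is
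radially unbounded.
\end{theorem}
\begin{proof}
\emph{The weights.} Let
\[
\Lambda=\sum_{k=1}^{K+1}(L_f^kV)^2,\qquad M=2(K+3)d.
\]
By Theorem~\ref{thm:trunc}(a), the zero set of $\Lambda$ is exactly $X$. Its degree
is at most $M-2d$. The mean value theorem therefore gives
\begin{equation}\label{eq:Lambda}
\Lambda(x)\le C(1+\|x\|)^{M-2d}\,\delta(x)\qquad\text{for all }x.
\end{equation}

Add a constant to $V$ to obtain a polynomial $w$ with $w\ge1$ on $\Omega$. We need
an integer $\ell\ge0$ such that
\begin{equation}\label{eq:ell}
(1+\|x\|)^M\le Cw(x)^\ell\qquad\text{on }\Omega.
\end{equation}
In case (i) take $\ell=0$. In case (ii) apply Theorem~\ref{thm:exp} to the formula
$\exists x.\ (sV(x)=1\wedge y\|x\|^2=1)$. With $B_0=B(n,d+1)$, it gives
$\|x\|^{-2}\ge cV(x)^{-B_0}$ whenever $V(x)$ is large. So we can take $\ell=B_0M$.

\emph{The formula.} For $\varepsilon>0$ put
\[
\sigma=\varepsilon\Lambda/w^\ell,\qquad\tau=\sigma^d,\qquad J=\ell dK,
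\]
and define
\begin{equation}\label{eq:W}
W=w^J\Bigl(\frac{w}{J+1}+\sum_{k=1}^K\frac{\tau^k}{(k+1)!}L_f^kV\Bigr).
\end{equation}
Since $w^J\tau^k=(\varepsilon\Lambda)^{dk}w^{\ell d(K-k)}$, this is a polynomial. Its
degree is at most $d(J+1)+dKM+(K+1)d$. Let $\theta$ be the larger of $18\kappa^2$
and the value of this bound in case (ii). Then $\theta$ depends only on $n$ and
$d$, and $\theta\le(nd)^{O(n)}$.

\emph{The sign of the derivative.} In this step the constants do not depend on
$\varepsilon$. The polynomials $L_f\Lambda$ and $\Lambda L_fV$ have degree at most
$M$. So (\ref{eq:Lambda}) and (\ref{eq:ell}) give, on $\Omega$,
\begin{equation}\label{eq:sigma}
\sigma\le C\varepsilon(1+\|x\|)^{-2d}\,\delta(x),\qquad|L_f\sigma|\le C\varepsilon.
\end{equation}
For small $\varepsilon$ we have $\tau\le\sigma\le1$, and hence
\begin{equation}\label{eq:small}
|L_f\tau|+J\tau|L_fV|\le C\varepsilon\qquad\text{on }\Omega.
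\end{equation}
Differentiating (\ref{eq:W}) gives
\[
\frac{L_fW}{w^J}=R(x,\tau)+L_f\tau\sum_{k=1}^K\frac{k\,\tau^{k-1}}{(k+1)!}L_f^kV
+\frac{J\,L_fV}{w}\sum_{k=1}^K\frac{\tau^k}{(k+1)!}L_f^kV.
\]
Every term vanishes on $\Omega\cap X$.

Now let $x\in\Omega\setminus X$. Then $\sigma>0$, and by (\ref{eq:sigma}) the pair
$(x,\sigma)$ satisfies the hypotheses of Theorem~\ref{thm:trunc} once $\varepsilon$
is small, uniformly in $x$. The trajectory from $x$ stays in $U$ up to time $\tau$.
This is trivial in case (ii), and in case (i) it follows from compactness and
$\tau\le C\varepsilon$. The two sums above are bounded in absolute value by
$S(x,\tau)$ and $\tau S(x,\tau)$. By Theorem~\ref{thm:trunc}(b) and
(\ref{eq:small}),
\[
L_fW\le-w^J(c-C\varepsilon)\,S(x,\tau).
\]
Fix $\varepsilon$ so small that also $C\varepsilon\le c/2$. By
Theorem~\ref{thm:trunc}(a),
\begin{equation}\label{eq:strict}
L_fW\le-c\,\sigma^{3\kappa}<0\qquad\text{on }\Omega\setminus X.
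\end{equation}

\emph{The additional claims.} In case (i), apply Theorem~\ref{thm:trunc}(a) with
$c_1\delta(x)$ in place of $\sigma$, where $c_1>0$ is a small constant. Since
$S(x,\tau)\le C\sqrt{\Lambda(x)}$ for $\tau\le1$, we get
$\Lambda\ge c\,\delta^{6\kappa}$ on $\Omega$. Then (\ref{eq:strict}) gives
$L_fW\le-c\,\delta^{18\kappa^2}\le-c\,\delta^\theta$.

In case (ii), the sum in (\ref{eq:W}) is bounded, by (\ref{eq:sigma}) and
$\deg L_f^kV\le2dk$. Since $w$ is radially unbounded, so is $W$.
\end{proof}

\begin{remark}
Formula (\ref{eq:W}) needs no Gr\"obner basis and no search over templates.
Suppose the coefficients are rational and $\Omega$ is a ball with rational data
or $\R^n$. Then one can try $\varepsilon=1,\frac12,\frac14,\dots$ and test the sign
of $L_fW$ by quantifier elimination, and the proof shows that this terminates.
Note also that the first non-zero Lie derivative of $V$ at any point outside $X$
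has order at most $K+1$. This recovers the order of magnitude of the bound in
\cite{Gab}.
\end{remark}

\subsection{Consequences for RLFs}

\begin{theorem}[Equivalence Theorem]\label{thm:equiv}
For a PDS with $f(0)=0$, the following are equivalent:
\begin{enumerate}
\item[(a)] there is a polynomial RLF;
\item[(b)] $0$ is asymptotically stable and there is a weak polynomial Lyapunov
function;
\item[(c)] there is a strict polynomial Lyapunov function.
\end{enumerate}
The same holds for global functions, with global asymptotic stability in (b).

Suppose that $f$ and the function in (a) or (b) have degree at most $d$, and let
$\theta=\theta(n,d)$. Then:
\begin{enumerate}
\item[1)] the function in (c) can be chosen of degree at most $\theta$;
\item[2)] $\|\phi_t(x)\|\le Ct^{-1/\theta^2}$ for all $x$ near $0$ and all $t\ge1$;
\item[3)] $0$ is asymptotically stable for $\dot x=f(x)+h(x)$ whenever $h$ is
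locally Lipschitz and $h(x)=O(\|x\|^\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem~\ref{thm:lzz}. Assume (b).
Let $\Omega$ be a closed ball around $0$ that lies in $U$ and in the domain of
attraction. In the global case let $\Omega=\R^n$. If $x\in X\cap\Omega$, then $V$
is constant on a trajectory from $x$ that tends to $0$. So $V(x)=0$ and $x=0$.

Take $W$ from Theorem~\ref{thm:main} and subtract $W(0)$. Then $L_fW<0$ on
$\Omega\setminus\{0\}$. If $x\ne0$ and the trajectory from $x$ stays in $\Omega$,
then $W$ decreases strictly to $0$ along it, so $W(x)>0$. This covers all $x\ne0$
near $0$, and all $x\ne0$ in the global case. We have proved (c) and 1).

For 2) and 3), take $\Omega$ to be a ball. Near $0$ we have $\delta(x)=\|x\|$, so
$L_fW\le-c\|x\|^\theta$. Since $W$ has a minimum at $0$, we have
$\nabla W\cdot h=O(\|x\|^{\theta+1})$, which proves 3).

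Next, $W\le C\|x\|$ near $0$, so $L_fW\le-cW^\theta$. Hence
$W(\phi_t(x))\le Ct^{-1/\theta}$ for $t\ge1$. Finally, $\|\phi_t(x)\|\ge c\|x\|$ for
$t\in[0,1]$, so $W(x)\ge W(x)-W(\phi_1(x))\ge c\|x\|^\theta$ near $0$. The last two
bounds give 2).
\end{proof}

Thus the enumeration of RLF templates in \cite{LZZ} succeeds on exactly the same
systems as the enumeration of strict polynomial templates. We show next that it
can succeed at a far lower degree.

\section{A Lower Bound on the Degree}\label{sec:lower}

A strict Lyapunov function of low degree prevents a trajectory that starts on a
line through $0$ from returning very close to its starting point. We make this
precise, and then give a system in which such returns occur.

\subsection{Degree and Recurrence}

\begin{theorem}[Return Theorem]\label{thm:return}
Let $0$ be a Lyapunov stable equilibrium of a PDS of degree at most $d$. Let
$W=P/Q$, where $P$ and $Q$ are polynomials of degree at most $D$. Suppose that
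$Q\ne0$ and $L_fW<0$ on a punctured neighborhood of $0$. Then for each unit vector
$v$ there is $c>0$ such that
\[
\|\phi_t(rv)-rv\|\ge c\,r^{6D+2d}\qquad\text{for all small $r>0$ and all $t\ge1$}.
\]
\end{theorem}
\begin{proof}
The polynomial $G=-Q^2L_fW$ has degree at most $\mu=2D+d$. Both $G(rv)$ and $Q(rv)$
are non-zero polynomials in $r$. So $G(rv)\ge cr^\mu$ and $|Q(rv)|\ge cr^D$ for small
$r>0$. Since $G$ and $Q$ are Lipschitz near $0$, bounds of the same form hold on a
ball $\mathcal B_r$ of radius $c_1r^\mu$ around $rv$. On this ball,
\[
L_fW\le-cr^\mu,\qquad\|\nabla W\|\le Cr^{-2D}.
\]
The trajectory from $rv$ stays in $\mathcal B_r$ for a time at least $cr^\mu$. By
stability it stays in the punctured neighborhood for all time. Hence
$W(\phi_t(rv))\le W(rv)-cr^{2\mu}$ for $t\ge1$. So either $\phi_t(rv)$ lies outside
$\mathcal B_r$, or its distance from $rv$ is at least $cr^{2\mu+2D}$. Both cases
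give the claim.
\end{proof}

\subsection{A Chain of Oscillators}

Let $m\ge1$, $N=d^m$ and $\omega_k=(N+1)^k$. On $\mathbb C^{m+1}=\R^{2m+2}$ consider
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot\zeta_k&=\ii\bigl(\omega_k\zeta_k+\zeta_{k-1}^d
+\bar\zeta_k^{\,d-1}\zeta_{k+1}\bigr),\qquad0\le k<m,\\
\dot\zeta_m&=-\zeta_m+\ii\,\zeta_{m-1}^d,
\end{aligned}
\end{equation}
where $\zeta_{-1}=0$. In real coordinates this is a PDS of degree $d$ with integer
coefficients.

\begin{theorem}[Lower Bound]\label{thm:lower}
The function $V=\sum_{k=0}^m|\zeta_k|^2$ is a global RLF for (\ref{eq:chain}).
Let $P$ and $Q$ be real polynomials of degree at most $D$, with $Q\ne0$ and
$L_f(P/Q)<0$ on a punctured neighborhood of $0$. Then
\[
D\ge\frac{d^m}{24m}-\frac d3.
\]
Moreover, if $\|\phi_t(x)\|\le Ct^{-\alpha}$ for all $x$ near $0$ and all $t\ge1$,
then $\alpha\le4/d^m$.
\end{theorem}
\begin{proof}
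\emph{The RLF.} The coupling between modes $k$ and $k+1$ contributes
\[
2\operatorname{Re}\bigl(\ii(\bar\zeta_{k+1}\zeta_k^d
+\zeta_{k+1}\bar\zeta_k^{\,d})\bigr)=0
\]
to $L_fV$. So $L_fV=-2|\zeta_m|^2$. If $\zeta_k\equiv0$ on a trajectory, with
$k\ge1$, then the $k$-th equation forces $\zeta_{k-1}\equiv0$. Hence $X=\{0\}$, and
$V$ is a global RLF.

\emph{A normal form.} Consider the first $m$ equations with $\zeta_m$ replaced by
$0$. Give $\zeta_k$ and $\bar\zeta_k$ the weight $d^k$. Let $\mathcal R_k$ be the
set of convergent power series in $\zeta_0,\bar\zeta_0,\dots,\zeta_{m-1},
\bar\zeta_{m-1}$ that have real coefficients and contain only monomials of weight at
least $d^k$. The truncated system has the property
\begin{equation}\label{eq:form}
\dot\zeta_k\in\ii\,\mathcal R_k\qquad\text{for all }k<m.
\end{equation}
This property implies that differentiation along the system maps each
$\mathcal R_k$ into $\ii\mathcal R_k$.

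Suppose that $\dot\zeta_k$ contains a term $\ii q\,\zeta^\beta\bar\zeta^\gamma$ of
degree at least two, with $(\beta-\gamma)\cdot\omega\ne\omega_k$. Replace the
coordinate $\zeta_k$ by
\[
\zeta_k+\frac{q}{\omega_k-(\beta-\gamma)\cdot\omega}\,\zeta^\beta\bar\zeta^\gamma.
\]
This removes the term, and otherwise changes only terms of higher degree. The
$l$-th component of this change of coordinates lies in $\mathcal R_l$ for each $l$.
The same holds for its local inverse, as one sees by solving for $\zeta_k$
iteratively. So the change preserves each $\mathcal R_l$, and it preserves
(\ref{eq:form}).

After finitely many steps, all such terms of degree less than $N$ are gone. For a
remaining term of degree less than $N$, the vector $\beta-\gamma-e_k$ is orthogonal
to $\omega$, where $e_k$ is the $k$-th unit vector. Its entries have absolute value
at most $N$. Its first non-zero entry would have to be divisible by $N+1$, so it is
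the zero vector. The term is therefore $\ii q\,\zeta_k|\zeta^\gamma|^2$ with $q$
real.

Call the final coordinates $\eta=(\eta_0,\dots,\eta_{m-1})$. The change of
coordinates is analytic and has the identity as its linear part. Restoring the
term that contains $\zeta_m$, the full system satisfies, near $0$,
\begin{equation}\label{eq:nf}
\dot\eta_k=\ii\,\Omega_k\eta_k+O(\|\eta\|^N+|\zeta_m|),
\end{equation}
where each $\Omega_k$ is a real polynomial in $|\eta_0|^2,\dots,|\eta_{m-1}|^2$.

\emph{A long piece of trajectory.} Start at $x_r=(r,0,\dots,0)$ with $r>0$ small,
and put $T=r^{-N/4}$. A series in $\mathcal R_k$ is $O(r^{d^k})$ when its $l$-th
argument is $O(r^{d^l})$ for each $l$. So there is a constant $A>0$ with
$|\eta_k(0)|\le Ar^{d^k}$ for all $k<m$.

As long as $|\eta_k|\le2Ar^{d^k}$ for all $k<m$, the same fact gives
$\zeta_{m-1}=O(r^{d^{m-1}})$. The last equation of (\ref{eq:chain}) then gives
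$\zeta_m=O(r^N)$, uniformly in time. So the error in (\ref{eq:nf}) is $O(r^N)$.
Since $\Omega_k$ is real, for $t\le T$ we get
\begin{equation}\label{eq:drift}
|\eta_k(t)|=|\eta_k(0)|+O(r^{3N/4}).
\end{equation}
As $d^k\le N/2$, the bound $2Ar^{d^k}$ is never reached when $r$ is small. Hence
these estimates hold on all of $[0,T]$.

In particular $|\eta_0(T)|\ge r/2$, so $\|\phi_T(x_r)\|\ge cr=cT^{-4/N}$. Letting
$r\to0$ proves the claim about $\alpha$.

\emph{A close return.} Let $\Omega_k^0$ be the value of $\Omega_k$ at time $0$. By
(\ref{eq:drift}), $\Omega_k=\Omega_k^0+O(r^{3N/4})$ on $[0,T]$. So the derivative of
$\exp(-\ii\Omega_k^0t)\,\eta_k(t)$ is $O(r^{3N/4})$, and
\[
\eta_k(t)=\exp(\ii\Omega_k^0t)\,\eta_k(0)+O(r^{N/2})\qquad\text{on }[0,T].
\]
By Dirichlet's theorem on simultaneous approximation, there is an integer
$t\in[1,T]$ such that each of the $m$ numbers $t\Omega_k^0/2\pi$ is within
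$1/\lfloor T^{1/m}\rfloor$ of an integer. For this $t$, using also
$\zeta_m=O(r^N)$,
\[
\|\phi_t(x_r)-x_r\|=O(r^{N/(4m)}).
\]
Comparing with Theorem~\ref{thm:return} as $r\to0$ gives $6D+2d\ge N/(4m)$.
\end{proof}

With $n=2m+2$, this gives the bound $D\ge d^{n/2-1}/(12n)-d$ stated in the
introduction. It also shows that the decay exponent in Theorem~\ref{thm:equiv}
has to be exponentially small in $n$.

\section{Examples}\label{sec:ex}

\begin{example}
The system $\dot x=-x+y^2$, $\dot y=-xy$ has the RLF $V=x^2+y^2$, and it is used in
\cite{LZZ} to show that a quadratic RLF can exist when a strict quadratic Lyapunov
function does not. By Theorem~\ref{thm:equiv} it has a global strict polynomial
Lyapunov function. Here degree four is enough. The function $W=V+V^2-xy^2$ is
positive definite and radially unbounded, because $|xy^2|\le(x^2+y^4)/2$. Its Lie
derivative
\[
L_fW=-(2x^2-xy^2+y^4)-4x^4-2x^2y^2
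\]
is negative outside the origin.
\end{example}

\begin{example}
Take $d=2$ and $m=30$ in (\ref{eq:chain}). This is a quadratic system in $62$
variables. Its global asymptotic stability follows in a few lines from the RLF
$\|x\|^2$, and a global strict polynomial Lyapunov function exists by
Theorem~\ref{thm:equiv}. By Theorem~\ref{thm:lower}, however, every strict
polynomial or rational Lyapunov function has degree at least
$2^{30}/720-1>10^6$, however small the neighborhood on which it is required to
work.
\end{example}

\section{Conclusions and Future Work}\label{sec:concl}

For polynomial data, an application of LaSalle's principle can be replaced by a
single polynomial of degree $(nd)^{O(n)}$ that decreases strictly outside the
invariant set. This holds on compact sets, and globally when the given function
is radially unbounded. Polynomial RLFs therefore certify the same systems as
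strict polynomial Lyapunov functions. Their advantage lies in the degree, where
it can be exponential in the dimension, even against rational functions.

Our bounds do not match exactly. For fixed $d$ they are $2^{\Omega(n)}$ and
$2^{O(n\log n)}$, and we have not tried to optimize the constant in the exponent.
We also give no estimate of the parameter $\varepsilon$ in (\ref{eq:W}), and hence
none of the bit size of $W$. Closing the first gap and supplying such an estimate
are the natural next steps.

\end{document}
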